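# Generalized Linear Bandits in Input-Sparsity Time: Sampled Online Computation and Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online-to-confidence-set conversion of Jun, Bhargava, Nowak and Willett made the per-round cost of generalized linear bandits (GLBs) independent of time. Their algorithm and its statistically sharper successors still spend order $d^2$ operations on every $d$-dimensional arm. We show that nearly linear time suffices. First, we prove that the conversion survives when all but $\tilde O(d)$ randomly chosen rounds are discarded. Second, we build an online learner on the same sampling scheme. The worst-case time per round of the resulting algorithm is the number of nonzero entries in the arm set, times a logarithm, plus $O(d)$. The arm sets may be chosen by an adaptive adversary. For self-concordant models, the leading regret term is $\tilde O(d\sqrt{\mathcal V_T})$, where $\mathcal V_T$ is the total reward variance of the optimal arms. This matches maximum likelihood methods. Finally, we lower the regret of hash-amenable GLBs from $\tilde O(d^{5/4}\sqrt T)$ to $\tilde O(d\sqrt T)$.

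## 1 Introduction

We study how much computation a generalized linear bandit requires. In round $t$, a learner receives a set $\mathcal X_t\subset\mathbb R^d$ of at most $N$ arms, pulls some $x_t\in\mathcal X_t$, and observes $y_t=\mu(x_t^\top\theta^*)+\eta_t$. The function $\mu$ is known, the parameter $\theta^*$ is unknown with norm at most $S$, and $\eta_t$ is noise.

The first GLB algorithm (Filippi et al., 2010) refits the entire history in every round. Jun et al. (2017) avoided this with GLOC, which turns the predictions of an online learner into a confidence set. Its regret is $\tilde O(\rho d\sqrt T)$, where $\rho$ compares the largest and smallest slopes of $\mu$. Later work moved $\rho$ out of the leading term (Faury et al., 2020, 2022; Abeille et al., 2021; Lee et al., 2024). For general self-concordant models, the closest result to ours is GLB-OMD (Zhang et al., 2025), which achieves this with online updates costing $O(Nd^2+d^3)$ per round.

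*These online algorithms have two bottlenecks in the dimension: (i) updating the estimator and (ii) computing the confidence width of each arm.*

First, each observation triggers an update of a $d\times d$ matrix and a multiplication by its inverse. Second, each arm requires a quadratic form in that inverse, although the arm can be read in time $O(d)$. Both costs are present already for linear rewards (Abbasi-Yadkori et al., 2011).

Existing faster methods give something up. Matrix sketching multiplies the regret by a factor that depends on the spectral tail of the arms (Kuzborskij et al., 2019; He et al., 2026). Gradient methods either assume stochastic, well-conditioned arms (Ding et al., 2021) or have regret of order $T^{3/4}$ (Foster and Rakhlin, 2020).

We propose Sampled GLOC (SGLOC), which removes both bottlenecks without such assumptions. To our knowledge, it is the first algorithm with $\tilde O(d\sqrt T)$ regret and nearly linear time per round on arbitrary arm sets, even for linear rewards.

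| Algorithm | Regret, up to logarithms | Time per round |
|---|---|---|
| GLOC (Jun et al., 2017) | $\mathrm{poly}(S)\,\rho d\sqrt T$ | $Nd^2$, plus a projection |
| OFUGLB (Lee et al., 2024) | $d\sqrt{\mathcal V_T}+\rho d^2$ | grows with $t$ |
| GLB-OMD (Zhang et al., 2025) | $\mathrm{poly}(S)\,(d\sqrt{\mathcal V_T}+\rho d^2)$ | $Nd^2+d^3$ |
| SGLOC (Theorem 4) | $d\sqrt{\mathcal V_T}+\rho d^2$ | $Nd\log(NT)$ |

*Table 1: Logistic rewards, dense arms and failure probability $1/T$. Lower-order terms are shown in their worst-case form.*

Section 3 presents the sampled conversion and SGLOC. Section 4 gives a hash-amenable algorithm with $\tilde O(d\sqrt T)$ regret, which Jun et al. posed as an open problem. Section 5 explains how the widths are computed. Proofs appear in the supplementary material.

## 2 Preliminaries

Write $\|x\|_A^2=x^\top Ax$. Arms are given as lists of their nonzero entries, and $\mathrm{nnz}(\mathcal X_t)\ge|\mathcal X_t|$ is the total length of these lists. Real arithmetic, evaluations of $\mu$ and $\mu'$, and uniform or Gaussian draws have unit cost. We fix a horizon $T$ and $\delta\in(0,1/8]$. In our theorems, $O(\cdot)$ hides only absolute constants.

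**Generalized Linear Model.** Arms satisfy $\|x\|_2\le1$, and $\|\theta^*\|_2\le S$. We keep the assumption of Jun et al.

**Assumption 1.** The function $\mu$ is continuously differentiable on $[-S,S]$, with $0<\kappa\le\mu'\le L$.

We extend $\mu$ to $\mathbb R$ along its tangents at $\pm S$. Let $\mathbb E_t$ condition on everything that happens before $y_t$ is drawn, including the learner's random choices. We consider two noise models, whose constants are known.

- **(G) General model.** The noise is conditionally $R$-sub-Gaussian. Set $M=0$, $\nu_t=R^2$ and $\bar\omega=L^2/R^2$. Choose $r\in(0,\infty]$ so that $\mu'(z)\le2\mu'(z')$ whenever $|z-z'|\le r$. Assumption 1 guarantees that such an $r$ exists.
- **(C) Canonical model.** The reward has density proportional to $e^{yz-m(z)}$ with respect to a base measure, where $z=x_t^\top\theta^*$. Here $\mu=m'$ on $[-S,S]$, and $|m'''|\le Mm''$ on $\mathbb R$ for some $M>0$. Set $\nu_t=2\mu'(x_t^\top\theta^*)$, $\bar\omega=L$ and $r=1/(2M)$.

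Model (G) is the setting of Jun et al. Model (C) includes Bernoulli and Poisson rewards with $M=1$. In (C), $\log\mu'$ is $M$-Lipschitz, so $r$ has the same property as in (G). Both models satisfy
$$\mathbb E_t e^{\lambda\eta_t}\le e^{\lambda^2\nu_t/2}\qquad\text{whenever }M|\lambda|\le1.\tag{1}$$
In (C), this holds because the logarithm of the left side equals $\lambda^2\int_0^1(1-u)m''(z+u\lambda)\,du\le\lambda^2m''(z)$.

**Generalized Linear Bandits.** The set $\mathcal X_t$ may depend on the whole past, including the learner's memory and earlier random choices. Let $x_{t,*}$ be its best arm, and define
$$\mathrm{Regret}_T=\sum_{t\le T}\big[\mu(x_{t,*}^\top\theta^*)-\mu(x_t^\top\theta^*)\big],\qquad \mathcal V_T=\sum_{t\le T}\mu'(x_{t,*}^\top\theta^*).$$
We also use
$$\rho=\frac{L+M^2}{\kappa},\qquad \Delta=\mu(S)-\mu(-S),\qquad \iota=\log\frac{2T(1+S^2\bar\omega)}{\delta}.$$

**Approximate Widths.** Our algorithms keep a positive definite matrix $V$ and use estimates $h(x)$ of $\|x\|^2_{V^{-1}}$. For $c\ge2$, the estimates are *$c$-accurate* if, with probability at least $1-2\delta$, every estimate computed in the $T$ rounds satisfies
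$$\|x\|_{V^{-1}}^2\le h(x)\le c\,\|x\|_{V^{-1}}^2.\tag{2}$$
We write $h_t=h(x_t)$. A round with $h_t=0$ causes no update.

## 3 Generalized Linear Bandits with Sampled Online Computation

Subsampling rewards loses statistical information. GLOC, however, regresses on the *predictions* of an online learner, whose total squared error is already small. A very small sample of those predictions turns out to be enough.

Suppose an online learner predicts $z_t$ after seeing $x_t$ and before seeing $y_t$. Start from $V=S^{-2}I$ and $b=0$, and let $\hat\theta=V^{-1}b$. In round $t$, clip $z_t$ to the interval $x_t^\top\hat\theta\pm\sqrt{\beta h_t}$ and call the result $\bar z_t$. With probability $p_t=\min\{1,8h_t\log(1/\delta)\}$, update
$$V\leftarrow V+x_tx_t^\top/p_t,\qquad b\leftarrow b+\bar z_tx_t/p_t.$$

**Theorem 1 (Sampled online-to-confidence-set conversion).** *Consider model (G) with $c$-accurate widths, and let $\ell(z,y)=-yz+\int_0^z\mu$. Suppose that*
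$$\sum_{t\le T}\big[\ell(z_t,y_t)-\ell(x_t^\top\theta^*,y_t)\big]\le B$$
*for a known $B\ge0$. Set*
$$\beta=2+\frac{16B}{\kappa}+\frac{32R^2}{\kappa^2}\log\frac1\delta,\qquad \iota_1=\log\frac{1+S^2T}{\delta}.$$
*With probability at least $1-6\delta$, we have $\|\hat\theta-\theta^*\|_V^2\le\beta$ at all times and $\sum_t\min\{1,h_t\}\le5cd\iota_1$, and there are at most $16cd\iota_1\log(1/\delta)$ updates.*

Thus the conversion needs only $\tilde O(d)$ matrix updates, whichever learner is used. The learner itself remains a bottleneck, because the online Newton step performs matrix operations in every round.

**Sampled Newton Steps.** We let the same coin decide when the learner moves. Between successful tosses, the learner only adds up gradients. We center the confidence set at its iterate, and we weight observations by their local slope.

Given the prediction $z_t$ and a confidence width $w_t$, call round $t$ *near* if $w_t\le r$ and *far* otherwise. Define lower and upper slope bounds as follows.

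| | Near | Far, model (G) | Far, model (C) |
|---|---|---|---|
| $s_t^-$ | $\mu'(z_t)/2$ | $\kappa$ | $\max\{\kappa,\ \mu'(z_t)/(1+Mw_t)\}$ |
| $s_t^+$ | $2\mu'(z_t)$ | $L$ | $L+M^2$ |

The nominal weight is $a_t^0=s_t^-/R^2$ in model (G) and $a_t^0=1/(2+2Mw_t)$ in model (C). From here on, except in the proof of Theorem 1, set
$$C=72\iota,\qquad \Lambda=20cd\iota,\qquad \beta=34\Lambda.$$

> **Algorithm 1 (SGLOC).** Initialize $\theta=0$, $g=0$ and $V=S^{-2}I$. In round $t$:
>
> 1. Pull $x_t\in\arg\max_{x\in\mathcal X_t}\ x^\top\theta+\sqrt{\beta h(x)}$ and observe $y_t$.
> 2. Set $z_t=x_t^\top\theta$ and $w_t=\sqrt{\beta h_t}$.
> 3. Set $a_t=\min\{a_t^0,\ 1/(Cs_t^+h_t)\}$, $\omega_t=a_ts_t^-$ and $p_t=Ca_ts_t^+h_t$.
> 4. Update $g\leftarrow g+a_t(\mu(z_t)-y_t)x_t$.
> 5. With probability $p_t$, *refresh*: first $V\leftarrow V+\frac{\omega_t}{4p_t}x_tx_t^\top$, then $\theta\leftarrow\theta-V^{-1}g$, then $g\leftarrow0$.

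Every reward enters $g$, and only the curvature is subsampled. No projection is needed.

**Theorem 2.** *Assume model (G) or (C) and $c$-accurate widths. Let the arms be chosen by any rule. With probability at least $1-8\delta$,*
$$\|\theta-\theta^*\|_V^2\le\beta\ \text{ at all times},\qquad \sum_{t\le T}\omega_th_t\le\Lambda,$$
*and there are at most $K:=116\rho\iota\Lambda$ refreshes.*

**Theorem 3.** *On the event of Theorem 2, SGLOC satisfies, in model (C),*
$$\mathrm{Regret}_T=O\big(\Lambda\sqrt{\mathcal V_T}+\Delta\rho\Lambda^2\big),\tag{3}$$
*and in model (G),*
$$\mathrm{Regret}_T=O\Big(R\Lambda\sqrt T+\min\Big\{\rho R\Lambda\sqrt T,\ \frac{\rho R^2\Lambda^2}{\kappa r}\Big\}+\Delta\rho\Lambda^2\Big).\tag{4}$$

To control the cost of every round, we spread each refresh over $O(d)$ rounds and play arbitrarily in the meantime. These pauses fit within the last term of (3) and (4). Combined with the widths of Section 5, this gives our main result.

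**Theorem 4 (Main result).** *SGLOC has an implementation that uses $O(d^2+d\log(1/\delta))$ words of memory and worst-case time*
$$O\big(\mathrm{nnz}(\mathcal X_t)\log(NT/\delta)+d\big)$$
*in round $t$. With probability at least $1-8\delta$, it satisfies (3) in model (C) and (4) in model (G), with $\Lambda=O(d\iota)$. In particular, in model (C),*
$$\mathrm{Regret}_T=O\big(d\iota\sqrt{\mathcal V_T}+\Delta\rho\,d^2\iota^2\big).$$
*The additive $d$ in the running time can be removed at the price of multiplying the term $\Delta\rho\Lambda^2$ by $d$.*

With the last option, the time per round on sparse arms does not depend on the ambient dimension.

We compare these bounds with earlier ones at $\delta=1/T$. Regret never exceeds $\Delta T$, and $\Delta\le2LS$. Hence (4) implies, for every horizon,
$$\mathrm{Regret}_T=O\Big(\frac{L(R+LS)}{\kappa}\,d\iota\sqrt T\Big).\tag{5}$$
This is the bound in Corollary 2 of Jun et al., which treats $S$ as a constant, with $\log^{3/2}T$ reduced to $\log T$. For large $T$, (4) also removes the factor $L/\kappa$ under the same assumptions. The leading term of (3) has none of the polynomial factors in $S$ present in Theorem 2 of Zhang et al. (2025). For unrestricted arm sets, the leading terms are optimal up to logarithms for linear and logistic rewards (Dani et al., 2008; Abeille et al., 2021).

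The running time is optimal for dense arms, up to the logarithm. To see this, take $\theta^*=S\mathbf 1/\sqrt d$ and list $N\ge2$ arms with all entries $1/(2\sqrt d)$. In each round, raise one uniformly random entry by $1/2$. A learner that reads at most $Nd/4$ entries per round pulls the best arm with probability at most $1/4+1/N\le3/4$. Its expected regret is therefore at least $\kappa ST/(8\sqrt d)$.

**Discussion.** Theorem 1 builds on the conversions of Abbasi-Yadkori et al. (2012) and Jun et al. (2017). Rare updates go back to Abbasi-Yadkori et al. (2011), and online leverage-score sampling is due to Cohen et al. (2016). Such sampling has been used to sparsify kernel Newton steps and Gaussian process bandits (Calandriello et al., 2017, 2020) and to build exploration bonuses (Kong et al., 2021). Those methods still pay a cost quadratic in the effective dimension, or regress on the full data. Treating uncertain arms separately follows Faury et al. (2022).

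The new step is the analysis behind Theorem 2. The errors from sampled curvature and from delayed gradients are both charged to the progress of the learner. We never need $V$ to approximate the full design matrix.

## 4 Hash-Amenable Generalized Linear Bandits

An algorithm is hash-amenable if it selects arms by maximum inner product search. QGLOC (Jun et al., 2017) achieves this with a quadratic bonus, at regret $\tilde O(d^{5/4}\sqrt T)$. We keep its lifting and change the coefficient of the bonus to $\gamma=\kappa\sqrt T/R$:
$$x_t\in\arg\max_{x\in\mathcal X_t}\ x^\top\theta+\gamma\|x\|^2_{V^{-1}}
=\arg\max_{x\in\mathcal X_t}\big\langle[\theta;\gamma\,\mathrm{vec}(V^{-1})],\,[x;\mathrm{vec}(xx^\top)]\big\rangle.\tag{6}$$

**Theorem 5.** *Each of the following holds with probability at least $1-8\delta$.*

*(i) In model (G) with arbitrary compact arm sets, replacing step 1 by (6) gives the regret bound (5). The query changes at most $O(\rho d\iota^2)$ times.*

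*(ii) Suppose every $\mathcal X_t$ is a subset of one fixed database of $N$ arms. Then step 1 can be carried out with $O(\log(NT/\delta))$ inner product searches in dimension $d$. The bounds (3) and (4) hold in their respective models, with $\Lambda=O(d\iota\log(NT/\delta))$.*

**Discussion.** Part (i) closes the gap between QGLOC and GLOC. Part (ii) uses Gaussian bonuses in the manner of Agrawal and Goyal (2013) and Ash et al. (2022). For linear rewards on a compact action set, Gopalan (2027) obtains the minimax rate with one linear optimization per round. Like the main QGLOC bound, Theorem 5 assumes exact searches. Approximate search is studied by Yang et al. (2022).

## 5 Approximate Width Computations with Row Sampling

A small random projection estimates the width of a fixed arm, but an adaptive adversary may learn the projection and defeat it. We follow the remedy of Cherapanamjeri and Nelson (2020): store a projection large enough to work for all vectors, and read a few fresh random rows in each round.

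Draw an $n\times d$ standard Gaussian matrix $\Gamma$ once. Maintain a square matrix $F$ with $F^\top F=V^{-1}$, together with $P=\Gamma F$. After $\mathcal X_t$ arrives, draw $k$ independent uniform row indices $i_1,\dots,i_k$ and set
$$h(x)=64\operatorname{median}_{j\le k}(P_{i_j}x)^2.$$

**Lemma 1.** *Let $k$ be the smallest odd integer that is at least $8\log(NT/\delta)$. For a suitable $n=\Theta(d+\log(1/\delta))$, these widths are $256$-accurate. They cost $O(k\,\mathrm{nnz}(\mathcal X_t))$ per round. Initialization and each refresh cost $O(nd)$.*

## 6 Future Work

We have shown that GLBs can be solved in nearly the time needed to read the arms, with no loss in the leading regret rate. Our constants are not optimized, we have run no experiments, and the memory remains quadratic in $d$. For small arm sets, $\tilde O(\sqrt{dT\log N})$ regret is possible under further assumptions (Li et al., 2017). We do not obtain that rate, and it would be interesting to reach it in the same running time.

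# Supplementary Material

## A Probabilistic Tools

Let $I_t$ indicate that the coin of round $t$ succeeds. A quantity is *predictable* if it is determined before $y_t$ and $I_t$ are drawn. Fractions with denominator $p_t=0$ are read as zero.

Ville's inequality says that a nonnegative supermartingale starting at $1$ stays below $1/\delta$ with probability at least $1-\delta$. Let $X_t\in[0,\bar X]$ and $\lambda_t$ be predictable, with $M|\lambda_t|\le1$. Each of the following holds for all $\tau$ with probability at least $1-\delta$:
$$\sum_{t\le\tau}I_tX_t\le2\sum_{t\le\tau}p_tX_t+\bar X\log(1/\delta),\tag{7}$$
$$\sum_{t\le\tau}p_tX_t\le2\sum_{t\le\tau}I_tX_t+2\bar X\log(1/\delta),\tag{8}$$
$$\sum_{t\le\tau}\lambda_t\eta_t\le\frac12\sum_{t\le\tau}\lambda_t^2\nu_t+\log(1/\delta).\tag{9}$$
For (7) and (8), use $\mathbb E_te^{uI_t}\le e^{2up_t}$ and $\mathbb E_te^{-uI_t}\le e^{-up_t/2}$ for $u\in[0,1]$. For (9), use (1).

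**Lemma 2.** *Let $V_0=S^{-2}I$ and $V_t=V_{t-1}+I_t(v_t/p_t)x_tx_t^\top$, with predictable $v_t\in[0,\bar v]$. Suppose $h_t\le c\|x_t\|^2_{V_{t-1}^{-1}}$ whenever $v_t>0$. Put $Y_t=\min\{1,v_th_t/p_t\}$, and let $\iota'\ge\log((1+S^2T\bar v)/\delta)$. With probability at least $1-2\delta$,*
$$\sum_{t\le T}I_tY_t\le2cd\iota',\qquad \sum_{t\le T}p_tY_t\le5cd\iota'.$$

*Proof.* We have $\mathbb E\,\mathrm{tr}(V_T-V_0)\le T\bar v$, so this trace is at most $T\bar v/\delta$ with probability at least $1-\delta$. On that event, $\log(\det V_T/\det V_0)\le d\iota'$. An update multiplies the determinant by at least $1+Y_t/c\ge e^{Y_t/(2c)}$, which gives the first claim. By (8) and $c\ge2$, we get $\sum_tp_tY_t\le4cd\iota'+2\iota'\le5cd\iota'$. ∎

The next lemma uses a truncated method of mixtures, in the spirit of Faury et al. (2020).

**Lemma 3.** *Let $\beta\ge2\log(4T)$, and let $u_t$ be predictable Euclidean vectors with $2M\sqrt\beta\,\|u_t\|\le1$. Put*
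$$f_\tau=\sum_{t\le\tau}\eta_tu_t,\qquad A_\tau=\sum_{t\le\tau}\nu_t\|u_t\|^2+\log(2/\delta).$$
*With probability at least $1-\delta$, we have $\|f_\tau\|^2\le4A_\tau$ for every $\tau\le T$ at which $\sum_{t\le\tau}\nu_tu_tu_t^\top\preceq I$ and $A_\tau\le\beta$.*

*Proof.* Let $\xi$ be an independent standard Gaussian vector. Set $\lambda_t(\xi)=\langle\xi,u_t\rangle$ if $M|\langle\xi,u_t\rangle|\le1$, and $\lambda_t(\xi)=0$ otherwise. By (1),
$$Z_\tau=\mathbb E_\xi\exp\sum_{t\le\tau}\big(\lambda_t(\xi)\eta_t-\lambda_t(\xi)^2\nu_t/2\big)$$
is a supermartingale. Work on the event that $Z_\tau\le1/\delta$ for all $\tau$, and fix a $\tau$ as in the statement.

The set $E=\{\xi:|\langle\xi,u_t\rangle|\le\sqrt\beta\|u_t\|\text{ for all }t\le\tau\}$ is symmetric and has Gaussian measure at least $1-2Te^{-\beta/2}\ge1/2$. If $\|\zeta\|\le\sqrt\beta$ and $\xi\in E$, then no truncation occurs at $\zeta+\xi$.

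Shift the integration variable by $\zeta$, which introduces the density factor $e^{-\langle\zeta,\xi\rangle-\|\zeta\|^2/2}$. Restrict the integral to $E$ and apply Jensen's inequality. Since $\mathbb E[\xi\mid E]=0$ and $\mathbb E[\langle\xi,u_t\rangle^2\mid E]\le2\|u_t\|^2$,
$$\log(2Z_\tau)\ge\langle\zeta,f_\tau\rangle-\frac{\|\zeta\|^2}{2}-\frac12\sum_{t\le\tau}\nu_t\langle\zeta,u_t\rangle^2-\sum_{t\le\tau}\nu_t\|u_t\|^2.$$
Hence $\langle\zeta,f_\tau\rangle-\|\zeta\|^2\le A_\tau$ for all such $\zeta$. If $\|f_\tau\|>2\sqrt\beta$, the choice $\zeta=\sqrt\beta f_\tau/\|f_\tau\|$ gives $A_\tau>\beta$, a contradiction. So $\zeta=f_\tau/2$ is allowed, and it gives the claim. ∎

**Regular rounds.** In the next two proofs, round $t$ is *regular* if, in every round up to and including $t$, (2) holds and the confidence ellipsoid in use contains $\theta^*$. Regularity is predictable, and the regular rounds form an initial segment. We apply the tools above with the terms of all other rounds set to zero, and then show by induction that every round is regular.

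## B Proof of Theorem 1

Let $\varepsilon_t=z_t-x_t^\top\theta^*$. As in Jun et al., strong convexity of $\ell$ gives $\frac\kappa2\sum_t\varepsilon_t^2\le B+\sum_t\eta_t\varepsilon_t$. Applying (9) over all rounds with $\lambda_t=\kappa\varepsilon_t/(2R^2)$ yields
$$\sum_{t\le T}\varepsilon_t^2\le\alpha:=\frac{4B}\kappa+\frac{8R^2}{\kappa^2}\log\frac1\delta.$$
Note that $\beta=2+4\alpha$.

Put $\bar\varepsilon_t=\bar z_t-x_t^\top\theta^*$. In a regular round, the clipping interval contains $x_t^\top\theta^*$, so $\bar\varepsilon_t^2\le\min\{\varepsilon_t^2,4\beta h_t\}$. If $p_t<1$, then $\bar\varepsilon_t^2/p_t\le\beta/(2\log(1/\delta))$. Apply (7) to these rounds and add the rounds with $p_t=1$. Up to any regular round,
$$\sum_tI_t\bar\varepsilon_t^2/p_t\le2\alpha+\beta/2.$$

The nonnegative quadratic $J(\vartheta)=S^{-2}\|\vartheta\|_2^2+\sum_tI_t(x_t^\top\vartheta-\bar z_t)^2/p_t$ has minimizer $\hat\theta$ and Hessian $2V$. Therefore, after the round,
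$$\|\hat\theta-\theta^*\|_V^2\le J(\theta^*)\le1+2\alpha+\beta/2=\beta.$$
On the event that (2) always holds, the next round is regular, which completes the induction.

Finally, apply Lemma 2 with $v_t=1$. Here $p_tY_t=\min\{1,h_t\}$, and $Y_t\ge1/(8\log(1/\delta))$ whenever $p_t>0$. This gives the other two claims. The failure probabilities of (2), (9), (7) and Lemma 2 add up to $6\delta$. ∎

## C Proof of Theorem 2

We follow the squared distance to $\theta^*$ from one refresh to the next. It decreases with the learner's prediction errors, and we show that this decrease pays for sampling, delay and noise.

Define
$$\varepsilon_t=z_t-x_t^\top\theta^*,\qquad s_t=\int_0^1\mu'(z_t-u\varepsilon_t)\,du,\qquad D_t=a_ts_t\varepsilon_t^2.$$
Then $\mu(z_t)-y_t=s_t\varepsilon_t-\eta_t$. In a regular round, $|\varepsilon_t|\le w_t$.

**Step 1: the weights.** Every regular round satisfies
$$s_t^-\le s_t\le s_t^+,\qquad a_t\nu_t\le s_t,\qquad Ma_tw_t\le\tfrac12,\tag{10}$$
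$$a_t^2\nu_th_t\le4\omega_th_t+4D_t/C.\tag{11}$$

In model (G), these follow from the definition of $r$, Assumption 1 and $a_t\nu_t\le s_t^-$.

In model (C), $\log\mu'$ is $M$-Lipschitz and $(1-e^{-u})/u\ge1/(1+u)$. This gives the standard inequality (cf. Faury et al., 2020)
$$s_t\ge\frac{\max\{\mu'(z_t),\ \mu'(x_t^\top\theta^*)\}}{1+M|\varepsilon_t|}.\tag{12}$$
Together with $a_t\le1/(2+2Mw_t)$, Assumption 1 and the property of $r$, this proves (10). For (11), there are three cases.

- In a near round, $a_t\le1/2$ and $\nu_t\le8s_t^-$, so $a_t^2\nu_t\le4\omega_t$.
- In a far round with $M|\varepsilon_t|\le1$, we have $a_t\nu_t\le e\,\mu'(z_t)/(1+Mw_t)\le3s_t^-$.
- In a far round with $M|\varepsilon_t|>1$, (12) gives $\nu_t\le4s_tM^2\varepsilon_t^2$. Since $a_tM^2h_t\le a_ts_t^+h_t\le1/C$, we get $a_t^2\nu_th_t\le4D_t/C$.

**Step 2: the potential.** Apply Lemma 2 with $v_t=\omega_t/4\le\bar\omega$ and $\iota'=\iota$. We have $p_tY_t=\omega_th_t/4$. When $p_t>0$,
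$$Y_t=\frac{s_t^-}{4Cs_t^+}\in\Big[\frac1{16C\rho},\ \frac1{4C}\Big].$$
Over the regular rounds, therefore, $\sum_t\omega_th_t\le20cd\iota=\Lambda$, and the number of refreshes is at most $32C\rho cd\iota\le K$.

**Step 3: the epochs.** An *epoch* runs from just after one refresh, or from the start, through the next refresh. For each starting round $t_0$, the product $\prod_{t=t_0}^{\tau}(1-I_t)e^{p_t}$ is a supermartingale. Take a union bound over $t_0$. With probability at least $1-\delta$, every run of rounds without a refresh has $\sum_tp_t\le\log(T/\delta)$. So every epoch $\mathcal E$ satisfies
$$\sum_{t\in\mathcal E}a_ts_t^+h_t=\frac1C\sum_{t\in\mathcal E}p_t\le\frac{\iota+1}{C}\le\frac1{36}.\tag{13}$$

**Step 4: the recursion.** Suppose a refresh in round $t$ changes $(\theta,V)$ to $(\theta',V')$. Since $V'\succeq V$,
$$\|\theta'-\theta^*\|_{V'}^2\le\|\theta-\theta^*\|_V^2+\frac{\omega_t\varepsilon_t^2}{4p_t}-2g^\top(\theta-\theta^*)+\|g\|_{V^{-1}}^2.$$

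Let $\tau$ be a regular round with a refresh. Let $Q_\tau$ be the squared distance after that refresh, and put $\mathcal D_\tau=\sum_{t\le\tau}D_t$. Write $V_{\mathcal E}$ for the matrix used during epoch $\mathcal E$. Sum over the epochs through $\tau$, and split each $g$ into its mean and noise parts. The initial squared distance is at most $1$, so
$$Q_\tau\le1-2\mathcal D_\tau+\Sigma_1+\Sigma_2+2\Sigma_3+2\Sigma_4,\tag{14}$$
where
$$\Sigma_1=\sum_{t\le\tau}I_t\frac{\omega_t\varepsilon_t^2}{4p_t},\qquad \Sigma_2=2\sum_{t\le\tau}a_t\varepsilon_t\eta_t,$$
$$\Sigma_3=\sum_{\mathcal E}\Big\|\sum_{t\in\mathcal E}a_ts_t\varepsilon_tx_t\Big\|^2_{V_{\mathcal E}^{-1}},\qquad \Sigma_4=\sum_{\mathcal E}\Big\|\sum_{t\in\mathcal E}a_t\eta_tx_t\Big\|^2_{V_{\mathcal E}^{-1}}.$$
We prove by induction over the refreshes that
$$Q_\tau+\mathcal D_\tau/2\le\beta.\tag{15}$$
This holds initially, with $Q_0\le1$ and $\mathcal D_0=0$.

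**Step 5: the four terms.**

*Sampling.* We have $\omega_t\varepsilon_t^2/(4p_t)\le\beta Y_t\le\beta/(4C)$ and $\omega_t\varepsilon_t^2\le D_t$. By (7),
$$\Sigma_1\le\mathcal D_\tau/2+\beta/288.$$

*Linear noise.* By (10), we may use $\lambda_t=a_t\varepsilon_t/2$ in (9), and $a_t^2\varepsilon_t^2\nu_t\le D_t$. Thus
$$\Sigma_2\le\mathcal D_\tau/2+4\iota.$$

*Delay.* The triangle inequality, Cauchy–Schwarz, (10) and (13) give
$$\Sigma_3\le\sum_{\mathcal E}\Big(\sum_{t\in\mathcal E}D_t\Big)\Big(\sum_{t\in\mathcal E}a_ts_th_t\Big)\le\mathcal D_\tau/36.$$

*Quadratic noise.* View $\mathbb R^{dT}$ as $T$ blocks of size $d$. If round $t$ belongs to the $j$th epoch $\mathcal E$, let $u_t$ equal $a_tV_{\mathcal E}^{-1/2}x_t$ in block $j$ and zero elsewhere. These vectors are predictable, and $\Sigma_4=\|\sum_{t\le\tau}\eta_tu_t\|^2$.

We check the conditions of Lemma 3. Clearly $\beta\ge2\log(4T)$. By (10), $2M\sqrt\beta\|u_t\|\le2Ma_tw_t\le1$. The matrix $\sum_{t\le\tau}\nu_tu_tu_t^\top$ is block diagonal, and each block has trace at most $1/36$ by (10) and (13). By (11) and Step 2,
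$$A_\tau\le4\Lambda+\mathcal D_\tau/18+\iota.$$
The earlier epochs contribute at most $2\beta$ to $\mathcal D_\tau$, by the induction hypothesis. The current epoch contributes at most $\beta/36$, by (13) and $\varepsilon_t^2\le\beta h_t$. Hence $A_\tau\le4\Lambda+\beta/6+\iota\le\beta$. Lemma 3 now gives
$$\Sigma_4\le16\Lambda+2\mathcal D_\tau/9+4\iota.$$

**Step 6: conclusion.** Substitute these bounds into (14). The coefficient of $\mathcal D_\tau$ is $-2+\frac12+\frac12+\frac1{18}+\frac49=-\frac12$. Since $\Lambda\ge40\iota\ge40$,
$$Q_\tau+\mathcal D_\tau/2\le1+12\iota+32\Lambda+\beta/288\le34\Lambda=\beta.$$
This proves (15). The ellipsoid changes only at refreshes, so every round is regular on the event that (2) always holds.

The failure probabilities are $2\delta$ for (2), $2\delta$ for Lemma 2, and $\delta$ each for (13), (7), (9) and Lemma 3. They add up to $8\delta$. ∎

## D Proof of Theorem 3

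By Theorem 2 and optimism,
$$z_t-w_t\le x_t^\top\theta^*\le x_{t,*}^\top\theta^*\le z_t+w_t,\qquad \sum_t\omega_tw_t^2\le\beta\Lambda.$$
A round with $a_t<a_t^0$ has $p_t=1$. There are at most $K$ such rounds, and together they cost at most $\Delta K=O(\Delta\rho\Lambda^2)$. In the remaining rounds, $a_t=a_t^0$.

*Near rounds.* The regret of such a round is at most $2s_t^+w_t=8s_t^-w_t$.

- In model (G), $s_t^-=R\sqrt{\omega_t}$. By Cauchy–Schwarz, the total is at most $8R\sqrt{\beta\Lambda T}$.
- In model (C), $\omega_t\ge s_t^-/3$ and $s_t^-\le\mu'(x_{t,*}^\top\theta^*)$. The total is at most $8\sqrt{3\beta\Lambda\mathcal V_T}$.

*Far rounds.* In model (G), $\omega_t=\kappa^2/R^2$, so $\sum w_t^2\le R^2\beta\Lambda/\kappa^2$ over these rounds. Using Cauchy–Schwarz, or alternatively $w_t>r$, their regret is at most
$$2L\sum w_t\le2L\min\Big\{\frac R\kappa\sqrt{\beta\Lambda T},\ \frac{R^2\beta\Lambda}{\kappa^2r}\Big\}.$$
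In model (C), $w_t>1/(2M)$ gives
$$\omega_tw_t^2\ge\frac{\kappa w_t^2}{2+2Mw_t}\ge\frac{\kappa}{12M^2}.$$
So there are at most $12\rho\beta\Lambda$ such rounds, each costing at most $\Delta$.

Adding these contributions and using $\beta=34\Lambda$ proves (3) and (4). ∎

## E Proof of Theorem 4

Use the widths of Lemma 1, so that $c=256$ and $\Lambda=O(d\iota)$. Store $\Gamma,F,P,\theta$ and $g$ as arrays, which takes $O(nd)$ words. Steps 1–4 take time $O(k\,\mathrm{nnz}(\mathcal X_t))$.

Carry out the initialization and each refresh at a rate of $n$ operations per round. Each then lasts $O(d)$ rounds, during which the learner pulls the first listed arm and discards the reward. Since $n=O(d+k)$, the time bound holds in every round.

Whether a round is paused is known before it starts. The other rounds therefore form an adaptive instance of length at most $T$, to which Theorems 2 and 3 apply. The pauses add regret $O(\Delta d(K+1))=O(\Delta\rho\Lambda^2)$.

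For the last claim, work at a rate of $k$ operations per round. Since $n/k=O(d)$, each pause lasts $O(d^2)$ rounds. ∎

## F Proof of Theorem 5

*(i)* A width is needed only for the pulled arm, so Lemma 1 applies with $N=1$. On the event of Theorem 2, every $x$ satisfies
$$|x^\top(\theta-\theta^*)|\le\sqrt\beta\,\|x\|_{V^{-1}}\le\gamma\|x\|^2_{V^{-1}}+\frac\beta{4\gamma}.$$
Apply this to $x_{t,*}$ and $x_t$, and use (6). We obtain
$$(x_{t,*}-x_t)^\top\theta^*\le2\gamma h_t+\frac\beta{2\gamma}.$$
Rounds with $a_t=a_t^0$ have $\omega_t\ge\kappa^2/(4R^2)$, so their total regret is at most
$$L\Big(\frac{8\gamma R^2\Lambda}{\kappa^2}+\frac{\beta T}{2\gamma}\Big)=25\rho R\Lambda\sqrt T.$$
The other rounds are refreshes and cost at most $\Delta\min\{K,T\}\le2LS\sqrt{KT}$. This gives (5). The query changes only at refreshes.

*(ii)* Let $k=\lceil\log_2(NT/\delta)\rceil$. At the start of each epoch, draw fresh independent vectors $q_1,\dots,q_k\sim\mathcal N(0,V^{-1})$ and set $h(x)=4\max_i(q_i^\top x)^2$. A standard Gaussian has absolute value below $1/2$ with probability less than $1/2$. So for a fixed database arm, the lower bound in (2) fails with probability at most $2^{-k}$. The upper bound fails with probability at most $2ke^{-c/8}$.

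A union bound over $N$ arms and at most $T$ epochs shows that these widths are $c$-accurate with $c=8\log(2kNT/\delta)$. Step 1 is solved by taking the best answer to the $2k$ queries $\theta\pm2\sqrt\beta\,q_i$. Theorems 2 and 3 complete the proof. ∎

## G Proof of Lemma 1

Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By the uniform convergence theorem of Vapnik and Chervonenkis (1971), some $n=\Theta(d+\log(1/\delta))$ has the following property with probability at least $1-\delta$: for every halfspace, the fraction of rows of $\Gamma$ in it is within $1/40$ of its Gaussian measure.

For a unit vector $v$, the set $\{\xi:1/8\le|\xi^\top v|\le2\}$ has Gaussian measure greater than $0.85$. Its indicator is a signed sum of four halfspace indicators. Hence, for all $v$ simultaneously, it contains at least three quarters of the rows.

Take $v=Fx/\|Fx\|_2$ and recall that $\|Fx\|_2=\|x\|_{V^{-1}}$. Then (2) holds whenever more than half of the sampled rows lie in this set. The indices are drawn after $F$ and $\mathcal X_t$ are determined, so Hoeffding's inequality bounds the failure probability by $e^{-k/8}\le\delta/(NT)$. A union bound over arms and rounds proves accuracy. Each arm requires $k$ sparse inner products and one median, which gives the stated cost per round.

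Initially, $F=SI$ and $P=S\Gamma$. For an update $V'=V+\sigma xx^\top$, set
$$v=\sqrt\sigma\,Fx,\qquad \chi=\frac{1-(1+\|v\|_2^2)^{-1/2}}{\|v\|_2^2}.$$
Then $(I-\chi vv^\top)^2=(I+vv^\top)^{-1}$ and $V'=F^{-1}(I+vv^\top)F^{-\top}$. The matrices
$$F'=F-\chi\,v(v^\top F),\qquad P'=P-\chi\,(\Gamma v)(v^\top F)$$
therefore satisfy $F'^\top F'=V'^{-1}$ and $P'=\Gamma F'$. These updates and the product $V'^{-1}g=F'^\top(F'g)$ take $O(nd)$ operations. ∎
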